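# Learning Nondeterministic Timed Automata to Relative Error from Random Accepted Words and Membership Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known guarantees for learning nondeterministic real-time automata depend on the equivalent deterministic automaton, which can be exponentially larger. We give an approximate learner whose cost is quasi-polynomial in the nondeterministic size. It uses membership queries and random accepted words of a fixed length ℓ.

For every NFA, and every unknown hidden Markov source conditioned on acceptance, it finds a set H that covers a 1−ε fraction of the source and of which a 1−ε fraction is accepted. The time is also quasi-polynomial in the source size, ℓ and 1/ε, however sparse the language is.

With uniform examples, this extends to every nondeterministic timed automaton of size n with d clocks, without silent transitions or diagonal guards, when constants and delays are bounded by κ. The accepted set, if it has positive volume, is learned up to an ε fraction of its own volume in time $(n\kappa\ell/\varepsilon)^{O(d\log\ell)}$. The output is a recognizer and a uniform generator for H, not an automaton.

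## 1. Model learning and the teacher

Model learning builds a description of a system by observing and testing it. Angluin's teacher [2] answers membership and equivalence queries. Our teacher replaces equivalence queries by a log of accepted behaviours.

Fix a finite alphabet Γ, a length ℓ ≥ 2, a nonempty target $L\subseteq\Gamma^\ell$ and an accuracy ε ∈ (0,1/2].

- A **membership query** asks whether a chosen word is in L.
- An **example** is an independent draw from an unknown distribution D on L.

**Definition (ε-model).** A set $H\subseteq\Gamma^\ell$ is an *ε-model* of (L,D) if
$$D(H)\ge 1-\varepsilon\qquad\text{and}\qquad |H\setminus L|\le\varepsilon|H|.$$

If D is uniform on L, an ε-model satisfies $|H\triangle L|\le 3\varepsilon|L|$.

The learner describes H by two programs that have no access to the teacher. One decides membership in H, and the other draws a uniform element of H. We say that a set with a given property is *learned in time t* if:

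- the learner runs in expected time t; and
- with probability at least 2/3, H has the property and both programs run in expected time t.

Upper bounds on all size parameters are given to the learner.

## 2. Timed automata and sources

**Definition (Timed automata [4]).** A timed automaton has finitely many locations, actions and transitions, sets of initial and accepting locations, and d ≥ 1 clocks, initially zero. A transition reads an action, checks a guard and resets some clocks. A guard is a conjunction of comparisons of single clocks with integers in [0,κ], where κ ≥ 1 is an integer. A timed word is a sequence of pairs (action, delay), and it is accepted if some run on it is accepting.

The *size* counts locations, actions and transitions. A *nondeterministic real-time automaton* (NRTA) has one clock, which every transition resets. The *volume* of a set of timed words uses counting measure on actions and Lebesgue measure on delays [5].

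**Definition (Width of a source).** A distribution D on $\Gamma^\ell$ has *width* at most s if, for each cut into a prefix and a suffix, there are measures $D^1,\dots,D^s$ such that:

- each $D^i$ is the product of a measure on prefixes and a measure on suffixes;
- $D^i\le D\le\sum_j D^j$ pointwise, for every i.

We write $D_I$ for the marginal of D on an interval I of positions.

**Lemma 1 (Sources).**

(a) The output of a hidden Markov model with s states has width at most s.

(b) If D has width at most s, conditioning on the language of an n-state NFA gives width at most sn. In particular, the uniform distribution on its accepted words of length ℓ has width at most n.

(c) Let D have width at most s, and let I be the union of adjacent intervals I′, I″. For all $\varphi:\Gamma^I\to[0,1]$ and β > 0,
$$\mathbb E_{D_I}\varphi\le (s^2/\beta)\,\mathbb E_{D_{I'}\times D_{I''}}\varphi+\beta .$$

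*Proof.* (a) Split D according to the hidden state at the cut.

(b) For each state, restrict each $D^i$ to the words that have an accepting run through this state at the cut. These words form a product set. Divide by the probability of acceptance.

(c) Cut between I′ and I″. Let $D^-,D^+$ be the two marginals of D, and let $m_i$ be the mass of $D^i$. The product of the marginals of $D^i$ is $m_iD^i$, so $m_iD^i\le D^-\times D^+$. The terms with $m_i<\beta/s$ have total mass at most β. The others sum to at most $(s^2/\beta)D^-\times D^+$. ∎

## 3. Motivation and basic ideas

**Earlier work.**

- An, Zhan, Zhan and Zhang [1] learn NRTAs through canonical residual automata, extending NL\* [6]. Their motivation is succinctness, but their bounds depend on the minimal deterministic automaton. So do the bounds for alternating real-time automata [7]. The learners of [8, 9] allow more general clocks and require determinism.
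- Under cryptographic assumptions, NFAs cannot be learned in polynomial time under arbitrary distributions, even with membership queries [3]. This is the reason to restrict the source.
- Restricting the source weakens the usual PAC guarantee. Suppose delays range over [0,2) and the target requires all of them to be below 1. Rejecting everything has error $2^{-\ell}$ under the uniform distribution. Accepting everything has error zero on accepted traces. Neither is an ε-model.
- De, Diakonikolas and Servedio [10] learn from uniform positive examples, without queries. They obtain polynomial time for halfspaces and quasi-polynomial time for DNF. Our two oracles appear in relative-error testing [11]. Hanneke et al. [12] use them to avoid invalid generated outputs, given an optimization oracle.
- When the NFA is *given*, its words can be sampled in quasi-polynomial time by recursive rejection [13], and in fact in polynomial time [14]. Hidden Markov models can be learned from conditional queries [15], which our teacher does not answer.

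**Results.** To our knowledge, no running time subexponential in both the automaton size and ℓ was known for the following tasks.

1. For an n-state NFA and a source of width at most s, an ε-model is learned in time $(n|\Gamma|s\ell/\varepsilon)^{O(\log\ell)}$ (Theorem 1). NRTAs are covered through their region words (Corollary 1).
2. From uniform examples with delays below κ, a nondeterministic timed automaton of size n with d clocks is learned to relative volume error ε in time $(n\kappa\ell/\varepsilon)^{O(d\log\ell)}$ (Theorem 2). The target need not be determinizable or residual.

**Basic ideas.** We do not select a canonical automaton.

- **Cover** builds a tree of proposal distributions that follows L, even when L is exponentially sparse. Multiplying two proposals squares their inefficiency. Reweighting with a few sampled residuals restores it, so the loss does not accumulate. This is the main new step, and it works for every source.
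- **Predict** replaces the membership queries inside these proposals by programs.
- **TraceLearning** outputs a level set of the resulting weight.

Cover uses the independence sampler of Hastings [16]. Predict combines known tools: online gradient descent [17], two-step prediction along the axes of a matrix [18, 19], and the four-cycle correlation used for learning in [20].

## 4. Covering the residuals

Let L consist of the words of length ℓ accepted by an n-state NFA, and let f be its 0/1 indicator. Put $g=|\Gamma|$, $k=n^2$ and $h=\lceil\log_2\ell\rceil$.

Repeated halving of {1,…,ℓ} gives a tree of intervals of height h. An inner node I has children I′ (left) and I″ (right). A *context* c of I assigns letters to the positions outside I, and c[w] is its completion by $w\in\Gamma^I$. The *residual* of c is
$$L_c=\{w: c[w]\in L\}.$$
A word x has an infix $x_I$ and a context $c_I(x)$.

**Lemma 2 (Few residuals suffice).** Fix a node I.

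(a) There are sets $C_i,W_i$, for 1 ≤ i ≤ k, such that c[w] ∈ L exactly when $(c,w)\in C_i\times W_i$ for some i.

(b) Let φ be any real function on contexts, and let $c_0,\dots,c_N$ be i.i.d. contexts. With probability at least 1−k/(N+1), every $w\in L_{c_0}$ lies in some $L_{c_j}$ with j ≥ 1 and $\varphi(c_j)\ge\varphi(c_0)$.

*Proof.* (a) Let i range over the pairs of states in which a run enters and leaves I.

(b) Call an index exceptional if, for some i, it is the unique maximizer of $\varphi(c_j)$ among the indices with $c_j\in C_i$. At most k indices are exceptional. By symmetry, 0 is exceptional with probability at most k/(N+1). If it is not, (a) gives the claim. ∎

### Proposals

Set
$$N=\max\{g,\lceil 20\cdot5^hk/\varepsilon\rceil\},\qquad R=8N,\qquad \rho=4R^2,$$
$$\Theta=\{2^i:-2\le i\le\lceil\ell\log_2(2\rho)\rceil\}.$$
The numbers N, R, ρ and |Θ| are polynomial in n, g, ℓ and 1/ε.

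Each node receives a positive weight function $q_I$ on $\Gamma^I$, with total weight $Z_I$ and distribution $\mu_I=q_I/Z_I$. The learner never computes $Z_I$. For an inner node, define
$$Q_I(uv)=q_{I'}(u)\,q_{I''}(v),\qquad \pi_I=\mu_{I'}\times\mu_{I''},$$
$$M_c(\theta)=\mathbb E_{w\sim\pi_I}\Big[f(c[w])\min\{\theta/Q_I(w),\rho\}\Big].$$
The function $M_c$ is nondecreasing, and $M_c(2\theta)\le2M_c(\theta)$.

A *move at I* from x ∈ L draws $w\sim\mu_I$. It accepts the word $c_I(x)[w]$ with probability $f(c_I(x)[w])\min\{1,q_I(x_I)/q_I(w)\}$. The move therefore succeeds with probability
$$A_I(x)=\sum_{w\in L_{c_I(x)}}\min\{\mu_I(w),\mu_I(x_I)\}.$$

- x is **covered** at I if $A_I(x)\ge1/R$.
- x is **ready** at an inner node I if it is covered at I″, and a successful move at I″ yields a word covered at I′ with probability at least 1/2.

### Procedure Cover(I, 𝒟)

Here 𝒟 is a distribution on L that the learner can sample. At a leaf, set $q_I\equiv1$. At an inner node:

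1. Call Cover(I″, 𝒟).
2. Define 𝒟′ as follows. Draw x ∼ 𝒟 and try up to R moves at I″ from x. Return the first accepted word, or x if there is none. Call Cover(I′, 𝒟′).
3. Draw N fresh words from 𝒟, and let $c_1,\dots,c_N$ be their contexts at I.
4. Estimate $M_{c_j}(\theta)$ for all j and θ ∈ Θ. Let $\theta_j$ be the largest θ whose estimate is at most 3/4, or 1/4 if there is none.
5. Define
$$q_I(w)=Q_I(w)+\frac1N\sum_{j=1}^N f(c_j[w])\min\{\theta_j,\rho Q_I(w)\}.\tag{1}$$

Whatever the random choices, $Q_I\le q_I\le2\rho Q_I$. Hence
$$1\le q_I\le(2\rho)^{|I|-1},\qquad Z_I\ge Z_{I'}Z_{I''},\qquad \mu_I\le2\rho\,\pi_I.\tag{2}$$

A value $q_I(w)$ is a rational of polynomial length, computed with at most Nℓ membership queries. To sample $\mu_I$, draw from $\pi_I$ and accept with probability $q_I/(2\rho Q_I)$. Recursively, this takes expected time $(4\rho)^h$ times a polynomial. A draw from 𝒟′ uses one draw from 𝒟 and at most R draws from $\mu_{I''}$.

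Every estimate in this paper is an empirical mean of a [0,ρ]-valued variable. There are at most (ℓN+1)|Θ| of them, including those of Section 6. By Hoeffding's inequality, polynomially many draws make all of them accurate to within 1/(32|Θ|), with probability at least 0.9. Call this event 𝓔.

**Lemma 3 (Covering).** Run Cover(root, D). Write Q, M and θ for $Q_I$, $M_{c_1}$ and $\theta_1$ at the root, where the context is empty. With probability at least 0.8, 𝓔 holds and
$$D\{x:\rho Q(x)>\theta\}\ge1-\varepsilon/2,\qquad M(\theta)\ge1/4.$$

*Proof.* Fix an inner node I. Let $\theta^*(c)$ be the largest element of Θ at which $M_c$ is at most 1/2. It exists because $Q_I\ge1$. On 𝓔 we have $\theta_j\ge\theta^*(c_j)$ and $M_{c_j}(\theta_j)\le1$. Summing (1) then gives $Z_I\le2Z_{I'}Z_{I''}$.

*Multiplying the proposals.* Let x = c[uv] be ready at I. Then
$$\begin{aligned}
\sum_{w\in L_c}\min\{\pi_I(w),\pi_I(uv)\}
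&\ge\sum_{v':\,c[uv']\in L}\min\{\mu_{I''}(v'),\mu_{I''}(v)\}\;A_{I'}(c[uv'])\\
&\ge\frac{A_{I''}(x)}2\cdot\frac1R\ \ge\ \frac1{2R^2}.
\end{aligned}$$
The first inequality uses min{ab, a′b′} ≥ min{a,a′}·min{b,b′}. The left side equals $M_c(\rho Q_I(uv))/\rho$, so
$$M_c(\rho Q_I(uv))\ge2.\tag{3}$$
Thus $\theta^*(c)<\rho Q_I(uv)\le\max\Theta$. By maximality, $M_c(2\theta^*(c))>1/2$, and therefore
$$M_c(\theta^*(c))\ge1/4.\tag{4}$$

*Restoring the factor R.* Suppose also that 𝓔 holds, and that the conclusion of Lemma 2(b) holds for $c_0=c$ and $\varphi=\theta^*$. By (1), every $w\in L_c$ satisfies
$$q_I(w)\ge\tfrac1N\min\{\theta^*(c),\rho Q_I(w)\}.$$
In particular $q_I(uv)\ge\theta^*(c)/N$. Hence
$$A_I(x)\ge\frac1{NZ_I}\sum_{w\in L_c}\min\{\theta^*(c),\rho Q_I(w)\}
=\frac{Z_{I'}Z_{I''}}{NZ_I}M_c(\theta^*(c))\ge\frac1{8N}.$$
So x is covered at I.

*Counting failures.* Under the distribution passed to node I, let $b_I$ be the probability of not being covered at I. Let $\chi_I$ be the probability that the conclusion of Lemma 2(b) fails, given $c_1,\dots,c_N$. The function $\theta^*$ is fixed before step 3, so $\mathbb E\chi_I\le k/N$.

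At a leaf $b_I=0$, since R ≥ g. For a word covered at I″, one of the R moves in step 2 succeeds with probability at least 1/2. If the word is not ready, step 2 thus returns a word not covered at I′ with probability at least 1/4. The probability of not being ready is therefore at most $b_{I''}+4b_{I'}$. On 𝓔 we obtain
$$b_I\le b_{I''}+4b_{I'}+\chi_I.$$

Unrolling this bounds the probability of not being ready at the root by a fixed combination of the $\chi_I$, with coefficients summing to at most $5^h$. This combination has mean at most $5^hk/N\le\varepsilon/20$. So it exceeds ε/2 with probability at most 0.1.

On 𝓔 we have M(θ) ≤ 1, so (3) gives ρQ(x) > θ for every ready x. Since a ready word exists, (4) gives M(θ) ≥ 1/4. ∎

## 5. Predicting the queries

Put F = 2f−1 and K = 2k. Let 1/ζ ≥ g be an integer, to be chosen below, and set
$$\lambda=(\zeta/2K)^4,\qquad\eta=\lambda\zeta/5,\qquad T=1/(\eta\lambda\zeta),\qquad m=T^3/\zeta^2.$$

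For y = ±1 and real z, let t be the distance from yz to [1,K]. Define loss(y,z) to be t²/2 if t ≤ 1, and t−1/2 otherwise. Put $\operatorname{res}(y,z)=-\partial_z\operatorname{loss}(y,z)$ and sign(0) = 1. We use three facts.

- The loss is convex in z, and res is 1-Lipschitz in z with values in [−1,1].
- If sign(z) ≠ y, the loss is at least 1/2.
- Changing y changes the loss by at most 2K, because [1,K] is the translate of [−K,−1] by K+1.

A *feature map* Φ takes values in $[-1,1]^T$. For a distribution ω and a labelling y, put
$$\operatorname{Loss}(\Phi,\omega,y)=\min_{\|b\|_2\le T}\ \mathbb E_{w\sim\omega}\operatorname{loss}\big(y(w),\langle b,\Phi(w)\rangle\big).$$

### Fitting

Given Φ and pairs $(w_i,y_i)_{i\le m}$, the procedure **Fit** starts from $b_1=0$ and sets
$$b_{i+1}=b_i+\gamma\operatorname{res}\big(y_i,\langle b_i,\Phi(w_i)\rangle\big)\Phi(w_i),\qquad\gamma=\zeta/T.$$
It returns $\operatorname{sign}\langle\bar b,\Phi(\cdot)\rangle$, where $\bar b$ is the mean of $b_1,\dots,b_m$.

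**Lemma 4 (Fitting).** Let y and y\* be fixed labellings that differ with ω-probability e. Run Fit on independent $w_i\sim\omega$ with labels $y(w_i)$. Its expected error against y\* under ω is at most
$$2\operatorname{Loss}(\Phi,\omega,y^*)+5Ke+2\zeta.$$

*Proof.* Let b attain the minimum for y\*, and let $l_i$ be the loss on the i-th pair. By convexity,
$$\|b_{i+1}-b\|^2\le\|b_i-b\|^2-2\gamma\big(l_i(b_i)-l_i(b)\big)+\gamma^2T.$$
So the average of $l_i(b_i)-l_i(b)$ is at most $T^2/(2\gamma m)+\gamma T/2=\zeta$.

Since $b_i$ is independent of $w_i$, Jensen's inequality bounds the expected loss of $\bar b$ against y by $\operatorname{Loss}(\Phi,\omega,y^*)+2Ke+\zeta$. The error against y is at most twice the loss. Passing to y\* adds at most e. ∎

### Compressing

**Lemma 5 (Compression).** Fix a node I, a distribution ω on $\Gamma^I$ and a distribution ν on its contexts. Let P(w,c) ∈ {±1} differ from F(c[w]) with probability e under ω×ν. From independent pivots $(w_t,c_t)\sim\omega\times\nu$, for 0 ≤ t < T, one can define a feature map Φ with
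$$\mathbb E_{\rm pivots}\,\mathbb E_{c\sim\nu}\operatorname{Loss}\big(\Phi,\omega,F(c[\cdot])\big)\le4Ke+3\zeta.$$
The vector Φ(w) is computable in time poly(T) from the values $P(w,c_t)$ and $P(w_{t'},c_t)$.

*Proof.* Inner products of matrices are taken under ω×ν. For a matrix E, let
$$\square(E)=\mathbb E\,[E(w,c)E(w,c')E(w',c')E(w',c)],$$
with all four arguments independent. Two applications of Cauchy–Schwarz give $|\langle E,1_{W\times C}\rangle|\le\square(E)^{1/4}$ for all sets W, C.

Using Lemma 2(a), put $G=2\sum_i1_{W_i\times C_i}-1$. Then G has zero loss against F, and
$$\langle E,G\rangle\le2K\,\square(E)^{1/4}.$$

Start from $X_0=0$. Let $E_t=\operatorname{res}(P,X_t)$ entrywise, and let $\tilde E_t$ be $E_t$ rounded toward zero to multiples of η. Define
$$X_{t+1}(w,c)=(1-\eta\lambda)X_t(w,c)+\eta\,\tilde E_t(w,c_t)\tilde E_t(w_t,c_t)\tilde E_t(w_t,c),$$
$$\Phi(w)=\big(\tilde E_t(w,c_t)\big)_{t<T}.$$
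To compute Φ(w), run the recurrence only on the pivot columns, in row w and in the pivot rows.

Each column of $X_T$ has the form ⟨b,Φ(·)⟩ with $\|b\|_1\le1/\lambda\le T$. Also $|X_t|\le1/\lambda$ and $|X_{t+1}-X_t|\le2\eta$.

Let $l_t$ and $l^*$ be the mean losses of $X_t$ and G against P. Rounding changes the triple product by at most 3η. Since res is 1-Lipschitz,
$$\mathbb E[l_{t+1}\mid X_t]\le l_t-\eta\,\square(E_t)+\eta\lambda\langle E_t,X_t\rangle+5\eta^2.$$
Convexity gives $\langle E_t,X_t\rangle\le\langle E_t,G\rangle+l^*-l_t$.

For every z ≥ 0 we have $2K\lambda z^{1/4}-z\le\lambda\zeta$. This is clear if $2Kz^{1/4}\le\zeta$. Otherwise $z^{3/4}>(\zeta/2K)^3\ge2K\lambda$, and the left side is negative. Since $5\eta^2=\eta\lambda\zeta$, we conclude that
$$\mathbb E\,l_{t+1}\le(1-\eta\lambda)\,\mathbb E\,l_t+\eta\lambda(l^*+2\zeta).$$

Now $l_0=1/2$ and $(1-\eta\lambda)^T\le\zeta$. So $\mathbb E\,l_T\le l^*+3\zeta\le2Ke+3\zeta$. Replacing the labels P by F adds at most 2Ke. ∎

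### Procedure Predict

**Proposition 1 (Prediction).** Fix any outcome of Cover, an inner node J, a context $c^\circ$ of J, and $\delta_0,\beta_0\in(0,1)$. Suppose D has width at most s. The learner can construct a teacher-free predictor for $w\mapsto f(c^\circ[w])$ whose expected error is

- at most $\delta_0$ under $\pi_J$, and
- at most $\beta_0$ under $D_J$.

The expected construction time and the evaluation time are $\operatorname{poly}(g/\delta_0)\,(k\rho s\ell/\beta_0)^{O(h)}$.

The dependence on $\delta_0$ matters, because we will take it quasi-polynomially small.

*Proof.* Set
$$\beta=1/\lceil2\ell/\beta_0\rceil,\qquad \Lambda=\max\{2\rho,s^2/\beta\},\qquad B=2000K^2\Lambda/\beta,$$
$$1/\zeta=B^hg\lceil1/\delta_0\rceil,\qquad d_t=B^t\zeta.$$

Define context distributions from the top down. Let $\nu_J$ be the point mass at $c^\circ$. To draw from $\nu_{I'}$, draw $c\sim\nu_I$ and fill I″ independently from $(\mu_{I''}+D_{I''})/2$. Define $\nu_{I''}$ symmetrically.

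From the leaves up to J, we construct a feature map $\Phi_I$ and a randomized test, which a word w passes with probability $\alpha_I(w)$. Tests may ask queries and are used only during training.

The test determines a training distribution $\omega_I$. With probability 1/2, draw from $\mu_I$. Otherwise draw from $D_I$, and replace the result by a draw from $\mu_I$ if it fails the test. Then
$$\tfrac12(\mu_I+\alpha_ID_I)\le\omega_I\le\mu_I+D_I.\tag{5}$$
Put
$$\mathcal L_I=\mathbb E_{c\sim\nu_I}\operatorname{Loss}\big(\Phi_I,\omega_I,F(c[\cdot])\big),\qquad \xi_I=\mathbb E_{D_I}(1-\alpha_I).$$
We show by induction that $\mathbb E\mathcal L_I\le d_t$ for nodes of height t.

At a leaf, every word passes. The features are the g letter indicators, padded with zeros. Thus $\mathcal L_I=\xi_I=0$. An inner node of height t takes three steps.

*Step 1: merge.* Independently draw $u_1,\dots,u_m\sim\omega_{I'}$ and $v_1,\dots,v_m\sim\omega_{I''}$. For a context c of I, define two predictions.

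- $Y_c(u,v)$ is the value at v of Fit with features $\Phi_{I''}$ and pairs $(v_j,F(c[uv_j]))_j$.
- $P_I(uv,c)$ is the value at u of Fit with features $\Phi_{I'}$ and pairs $(u_i,Y_c(u_i,v))_i$.

Once the table $F(c[u_iv_j])$ is stored, evaluating $P_I(\cdot,c)$ needs no queries.

Let $\operatorname{err}(w)=\Pr_{c\sim\nu_I}[P_I(w,c)\ne F(c[w])]$, and let $e_I$ be its mean under $\omega_{I'}\times\omega_{I''}$.

For $c\sim\nu_I$ and $u\sim\omega_{I'}$, the context c[u·] has law at most $2\nu_{I''}$, by (5). Lemma 4 with exact labels bounds the expected error of Y by $4\mathcal L_{I''}+2\zeta$.

Now fix c, v and the $v_j$. The labelling $Y_c(\cdot,v)$ does not depend on the $u_i$, so Lemma 4 applies again. After averaging, and using (5) for I″,
$$\mathbb Ee_I\le4\,\mathbb E\mathcal L_{I'}+5K(4\,\mathbb E\mathcal L_{I''}+2\zeta)+2\zeta\le36Kd_{t-1}.\tag{6}$$

*Step 2: test.* Let $r=8K/d_t$, which is an integer. A word w passes if $P_I(w,c)=F(c[w])$ for r fresh contexts $c\sim\nu_I$. Thus $\alpha_I=(1-\operatorname{err})^r$, and pointwise
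$$\alpha_I\cdot\operatorname{err}\le1/r,\qquad1-\alpha_I\le r\cdot\operatorname{err}.$$
We also have
$$1-\alpha_I(uv)\le(1-\alpha_{I'}(u))+(1-\alpha_{I''}(v))+\alpha_{I'}(u)\alpha_{I''}(v)(1-\alpha_I(uv)).$$
Apply Lemma 1(c) to the last term, and then (5). This gives
$$\xi_I\le\xi_{I'}+\xi_{I''}+\beta+4\Lambda re_I.\tag{7}$$
By (6), the last term has mean at most $1152K^2\Lambda/B\le\beta$.

*Step 3: compress.* By (2) and (5), $\mu_I\le4\Lambda\,\omega_{I'}\times\omega_{I''}$. Also $\omega_I\le\mu_I+\alpha_ID_I$. So $P_I$ has error at most $4\Lambda e_I+1/r$ under $\omega_I\times\nu_I$.

Obtain $\Phi_I$ from Lemma 5, storing the tables of the T pivot contexts. Then
$$\mathbb E\mathcal L_I\le4K(144K\Lambda d_{t-1}+1/r)+3\zeta\le579K^2\Lambda d_{t-1}+d_t/2\le d_t,$$
which completes the induction.

*Output.* Return $P_J(\cdot,c^\circ)$, converted to 0/1. By (5) and (6), its expected error under $\pi_J$ is at most $4\,\mathbb Ee_J\le B^h\zeta\le\delta_0$.

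Since $\nu_J$ is a point mass, a word passes at J exactly when its prediction is correct. The error under $D_J$ is therefore $\xi_J$. Summing (7) gives $\mathbb E\xi_J\le2\beta\ell\le\beta_0$.

*Time.* Store the child features of all the $u_i$ and $v_j$. Then $\Phi_I(uv)$ is computed from one evaluation each of $\Phi_{I'}(u)$ and $\Phi_{I''}(v)$, in time poly(K/ζ). Thus the costs of the nodes add. Training takes ℓ·poly(K/ζ) draws and queries, and the cost of a draw was bounded in Section 4.

All numbers have polynomially many bits in T. In Lemma 5 this follows from the rounding. In Fit it follows because res is piecewise affine with integer coefficients. ∎

## 6. TraceLearning

Set $\delta=\varepsilon/\big(40|\Theta|(7\rho)^h\big)$. At the root, write π for $\pi_I$ and $Z=\sum_xQ(x)$.

1. Run Cover(root, D), obtaining Q and θ.
2. For each τ ∈ Θ with τ ≤ θ, let $S_\tau=\{x\in L:\rho Q(x)\ge\tau\}$. Estimate
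$$\sigma_\tau=\tau|S_\tau|/Z=\mathbb E_\pi\big[1_{S_\tau}\,\tau/Q\big].$$
Keep the τ with the largest estimate.
3. For each inner node I and each of its contexts $c_j$, construct a predictor $\hat f_{I,j}$ by Proposition 1. Use $\delta_0=\delta/(20\ell N)$ and $\beta_0=\varepsilon/(40\ell N)$.
4. Define $\hat q_I$ and $\hat Q_I$ by the recursion (1), with the same $\theta_j$ and with predictions in place of queries. Writing $\hat f=\hat f_{{\rm root},1}$, output
$$H=\{x:\hat f(x)=1,\ \rho\hat Q(x)\ge\tau/2\}.$$

**Theorem 1 (Correctness and Complexity).** Let L be the nonempty set of words of length ℓ accepted by an NFA over Γ with at most n states. Let D be a distribution on L of width at most s. From examples and membership queries, TraceLearning learns an ε-model of (L,D) in time $(n|\Gamma|s\ell/\varepsilon)^{O(\log\ell)}$.

*Proof.* There are at most ℓN predictors. By Markov's inequality, with probability at least 0.9 each has error at most δ under its $\pi_I$, and their errors under D sum to at most ε/2. Assume this and the conclusion of Lemma 3. Together they hold with probability at least 0.7.

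*Coverage.* Suppose that x ∈ L, that ρQ(x) > θ, and that all predictors are correct on the infixes of x. Then $\hat Q(x)=Q(x)$ and x ∈ H. So D(H) ≥ 1−ε.

*The level set is large.* For x ∈ L, the number min{θ, ρQ(x)} is at most twice the largest τ′ ∈ Θ not exceeding it. Hence
$$\tfrac14\le M(\theta)\le2\sum_{\tau'\le\theta}\sigma_{\tau'}.$$
Some term is at least 1/(8|Θ|). On 𝓔, the chosen τ therefore satisfies
$$\sigma_\tau\ge1/(16|\Theta|).\tag{8}$$

*The weights are close.* Let $\Delta_I=\|\hat q_I-q_I\|_1/Z_I$, which is zero at leaves. Suppose both children of I have this quantity at most Δ ≤ 1. Then
$$\|\hat Q_I-Q_I\|_1\le(2\Delta+\Delta^2)Z_{I'}Z_{I''}\le3\Delta Z_{I'}Z_{I''}.$$
By (1), pointwise,
$$|\hat q_I-q_I|\le(1+\rho)|\hat Q_I-Q_I|+\frac{\rho Q_I}N\sum_j1\big[\hat f_{I,j}\ne f(c_j[\cdot])\big].$$
So $\Delta_I\le6\rho\Delta+\rho\delta$. By induction, $\Delta_I\le(7\rho)^t\delta\le1$ at height t. At the root,
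$$\|\hat Q-Q\|_1\le3(7\rho)^{h-1}\delta Z.\tag{9}$$

*Precision.* Every x in $(H\setminus L)\cup(S_\tau\setminus H)$ satisfies
$$\frac\tau{2\rho}\le|\hat Q(x)-Q(x)|+Q(x)\,1[\hat f(x)\ne f(x)].$$
For x ∈ H∖L, the prediction is wrong and $\rho\hat Q(x)\ge\tau/2$. For $x\in S_\tau\setminus H$, we have ρQ(x) ≥ τ, and either the prediction is wrong or $\rho\hat Q(x)<\tau/2$.

Sum this inequality and use (8) and (9). The number of such words is at most
$$\frac{2\rho}\tau\cdot4(7\rho)^{h-1}\delta Z\le19|\Theta|(7\rho)^h\delta\,|S_\tau|\le\frac\varepsilon2|S_\tau|.$$
It follows that $|H|\ge|S_\tau|/2$, and then $|H\setminus L|\le\varepsilon|H|$.

*Generation.* The predicted weights also satisfy (2). The rejection procedure of Section 4 therefore draws x in proportion to $\hat Q(x)$, without the teacher. If x ∈ H, keep it with probability $\tau/(2\rho\hat Q(x))$. Repeat until a word is kept.

The result is exactly uniform on H. Since $\|\hat Q\|_1\le2Z$, one attempt succeeds with probability
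$$\frac{\tau|H|}{2\rho\|\hat Q\|_1}\ge\frac{\sigma_\tau}{8\rho}\ge\frac1{128\rho|\Theta|}.$$

*Time.* The quantities N, ρ, |Θ| and $1/\beta_0$ are polynomial, while $1/\delta_0$ is a polynomial raised to the power h. Section 4 and Proposition 1 give the stated bound. ∎

The *regions* for κ are the 2κ+2 sets {0}, (0,1), …, {κ}, (κ,∞). Acceptance by an NRTA depends only on the *region word*, the sequence of pairs (action, region of the delay).

**Corollary 1 (Real-time automata).** Take an NRTA of size n with constants at most κ. Let the examples be timed words of length ℓ from an unknown hidden Markov model with s states and arbitrary emission distributions, conditioned on acceptance, which has positive probability. An ε-model of the accepted region words is learned from examples and membership queries in time $(n\kappa s\ell/\varepsilon)^{O(\log\ell)}$.

*Proof.* On region words the target is an NFA with the same locations. By Lemma 1, the source has width at most sn. A region word is queried by choosing any delays in its regions. Apply Theorem 1. ∎

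## 7. Extended-TraceLearning

For general timed automata, acceptance depends on sums of delays. We reduce to an NFA by a discretization that preserves relative volume. It rests on the classical decomposition by integer parts and the order of fractional parts [4].

**Theorem 2 (Timed automata).** Take a nondeterministic timed automaton of size n, with d clocks and constants at most κ. Let V be its set of accepted timed words of length ℓ with delays in [0,κ), and suppose vol(V) > 0. From uniform examples of V and membership queries, a set H with
$$\operatorname{vol}(H\triangle V)\le\varepsilon\operatorname{vol}(V)$$
is learned in time $(n\kappa\ell/\varepsilon)^{O(d\log\ell)}$.

For an NRTA, it is also learned in time $(n\ell b/\varepsilon)^{O(\log(\ell b))}$, where $b=\lceil\log_2(2\kappa)\rceil$.

Here arithmetic on real delays, taking integer parts and drawing a uniform real have unit cost.

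*Proof.* Use timestamps $t_1,\dots,t_\ell$ as coordinates, with $t_0=0$. This preserves volume.

A *cell* fixes the actions, the integer parts of the timestamps, and a strict order of their nonzero fractional parts. Each cell has volume 1/ℓ!. On a cell, every difference $t_j-t_i$ with i < j is a non-integer with constant integer part. Thus V is a finite union of cells, up to a null set.

*Discretization.* Put $p=\lceil8\ell^2/\varepsilon\rceil$ and $y=\ell^2/(2p)\le\varepsilon/16$. A *box* fixes the actions and the integers $z_i=\lfloor pt_i\rfloor$, with $z_0=0$. Its *representative* is the point
$$t_i^*=\big(z_i+i/(\ell+1)\big)/p,$$
which belongs to a cell. Its *code* is the sequence of pairs (action, $z_i-z_{i-1}$).

Let L be the set of codes of boxes whose representative is in V, and let V′ be the union of these boxes. The differences in these codes lie in {0,…,κp−1}.

For i < j and any integer e, the difference $t_j^*-t_i^*$ never equals e. It is below e exactly when $z_j-z_i<ep$. We can therefore replace each clock by an integer counter capped at κp. So L is the length-ℓ language of an NFA with at most $n(\kappa p+1)^d$ states. A code is queried by querying its representative.

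*Volumes.* Fix a cell, and list the residues $z_i\bmod p$ in its order of fractional parts. Each strictly increasing list gives a box inside the cell, up to a null set. Each box whose representative is in the cell gives a weakly increasing list. Moreover,
$$\ell!\binom p\ell p^{-\ell}\ge1-y,\qquad\ell!\binom{p+\ell-1}\ell p^{-\ell}\le e^y.$$
Summing over the cells of V gives
$$\operatorname{vol}(V\cap V')\ge(1-y)\operatorname{vol}(V),\qquad \operatorname{vol}(V')\le e^y\operatorname{vol}(V).$$
Hence $\operatorname{vol}(V\triangle V')\le4y\operatorname{vol}(V)$.

*Exactly uniform examples.* An example determines a uniform cell of V. Choose a uniform weakly increasing list of ℓ residues, and form the corresponding box. Return its code if its representative lies in this cell. Otherwise start again with a new example.

Every element of L is returned by exactly one pair (cell, list), so the output is uniform on L. An attempt succeeds with probability at least $(1-y)e^{-y}\ge1/2$.

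*Learning.* By Lemma 1(b), Theorem 1 with accuracy ε/6 yields a set $H_0$ with $|H_0\triangle L|\le(\varepsilon/2)|L|$. Let H be the set of timed words with delays in [0,κ) whose code is in $H_0$. All boxes have the same volume, so
$$\operatorname{vol}(H\triangle V)\le\big((\varepsilon/2)e^y+4y\big)\operatorname{vol}(V)\le\varepsilon\operatorname{vol}(V).$$

To generate, draw a uniform code in $H_0$ and a uniform point in its box. Retry if a delay is outside [0,κ). The last bound also holds for the full union of these boxes, so an attempt succeeds with probability at least (1−ε)/(1+ε) ≥ 1/3. Substituting the NFA size into Theorem 1 gives the time bound.

*Real-time automata.* Outside a null set, acceptance now depends only on the actions and the integer parts of the delays. Encode each event by its action followed by the b bits of this integer part. An NFA with O(nb) states guesses a transition and compares these bits with its bounds and with κ.

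Each code stands for a unit cube of delays. So uniform examples give uniform codes, and relative errors are preserved. Apply Theorem 1 with accuracy ε/3 to words of length ℓ(b+1). ∎

## 8. Conclusion

For a fixed number of clocks and constants written in unary, nondeterminism costs only a quasi-polynomial amount when a timed language of fixed length is learned to relative error from uniform examples and queries. For real-time automata, the examples may come from any small hidden Markov source.

The exponents are large, and we make no claim of practical speed. We have not obtained polynomial time, an automaton as output, or a guarantee for all lengths at once. The factor log ℓ in the exponent arises because both the sampling cost and the prediction error can grow polynomially at each level of the tree.
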